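\documentclass[a4paper,3p,sort&compress]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\xs}{x_\star}
\newcommand{\xb}{\bar{x}}

\begin{document}

\title{Riemannian Gauss--Newton methods at typical parameters and the sharp exponents of the geometric condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In terms of the geometric condition number $\kappa$, the Riemannian Gauss--Newton method is known to have a convergence radius of order $\kappa^{-1}$ and a linear rate of order $\kappa^2$ times the residual. We improve these to $\kappa^{-2/3}$ and $\kappa$ for polynomial and analytic models, at all parameters outside a set of arbitrarily small measure and without assuming an injective derivative. The constants are uniform over normalized models from any finite-dimensional space, and both new exponents are optimal.
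\end{abstract}

\maketitle

\section{Introduction}
A \emph{parameter identification problem} (PIP) is given by a smooth map $\Phi:\M\to\R^N$ on an $m$-dimensional embedded submanifold $\M\subset\R^M$, and by data $\widetilde y\in\R^N$ that the model $\Phi$ should explain. Matrix and tensor decompositions are standard instances. Since data are noisy, the parameters are sought by minimizing
\begin{equation}\label{eq_ls}
 f(x):=\tfrac12\|F(x)\|^2,\qquad F(x):=\Phi(x)-\widetilde y,\qquad x\in\M,
\end{equation}
often with a Riemannian Gauss--Newton (RGN) method \cite{AMS}. Their sensitivity is measured by
\[
 \kappa(x):=\|(\dd_x\Phi)^\dagger\|,
\]
the spectral norm of the Moore--Penrose inverse of the derivative. When $\dd_x\Phi$ is injective, this is the geometric condition number \cite[Section 14.3]{BC}. We keep the same formula when it is not.

Breiding and Vannieuwenhoven \cite[Theorem 1]{BV} analyzed the RGN method near a local minimizer $\xs$ with injective derivative and condition number $\kappa$. They obtain the linear rate $c\kappa^2\|F(\xs)\|$, which must be less than $1$, a convergence radius $1/(c\kappa)$, and, for zero residual, quadratic convergence with constant $c\kappa$. Here $c$ is determined by second-order bounds on $\Phi$, $\M$ and the retraction. The same powers occur in the Euclidean theory. For a $C$-Lipschitz Jacobian, Ferreira, Gon\c{c}alves and Oliveira \cite{FGO} find the radius $(2-2\sqrt2\,C\kappa^2\|F(\xs)\|)/(3C\kappa)$, which is optimal for zero residual. Estimates in the style of Smale's $\gamma$-theorem are given in \cite{DS}, and derivatives of constant rank are treated in \cite{DK,XL}.

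These powers of $\kappa$ cannot be lowered at every point of every model. In this letter we show that they can be lowered at \emph{most} points of \emph{every} analytic model, however ill-conditioned it is. We introduce a number $\omega$, the relative Lipschitz constant of $x\mapsto(\dd_x\Phi)^\dagger$, and prove the following orders of magnitude.
\begin{center}
\begin{tabular}{lccc}
\hline
 & \cite{BV} & every parameter & typical parameter\\
\hline
admissible residual & $\kappa^{-2}$ & $(\omega\kappa)^{-1}$ & $\kappa^{-1}$\\
linear rate & $\kappa^2\|F(\xs)\|$ & $\omega\kappa\|F(\xs)\|$ & $\kappa\|F(\xs)\|$\\
convergence radius & $\kappa^{-1}$ & $(\omega\kappa^2)^{-1/3}$ & $\kappa^{-2/3}$\\
\hline
\end{tabular}
\end{center}
The middle column is our main result, Theorem~\ref{thm_main}. It contains the first column, because $\omega=\mathcal O(\kappa)$ wherever the derivative is injective. The last column follows from Theorem~\ref{thm_typical}, which says that $\omega>t$ only on a set of measure $\mathcal O(1/t)$, whatever the coefficients of $\Phi$ are. In Section~\ref{sec_examples} we show that the last column is optimal and apply the results to the tensor rank decomposition.

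\section{The Riemannian Gauss--Newton method}
Vectors carry the Euclidean norm and matrices the spectral norm, while $\|\cdot\|_F$ is the Euclidean norm of an array. The open ball of radius $\tau$ about $x$ is $B_\tau(x)$. Let $\Pi(x)$ be the orthogonal projector of $\R^M$ onto $\T_x\M$, and put
\[
 J(x):=(\dd_x\Phi)\,\Pi(x),\qquad P(x):=J(x)J^\dagger(x),\qquad Q(x):=\Pi(x)-J^\dagger(x)J(x).
\]
Then $P(x)$ and $Q(x)$ project orthogonally onto the range and the kernel of $\dd_x\Phi$, and $\kappa(x)=\|J^\dagger(x)\|$. The critical points of $f$ are the zeros of $g(x):=P(x)F(x)$.

A \emph{retraction} \cite{AMS} is a smooth map $(x,\eta)\mapsto R_x(\eta)\in\M$, defined near the zero section of the tangent bundle, with $R_x(0)=x$ and $\dd_0R_x=\mathrm{id}$. The RGN method for \eqref{eq_ls} is the iteration
\[
 x_{k+1}=R_{x_k}(\eta_k),\qquad \eta_k=-J^\dagger(x_k)F(x_k).
\]

By Taylor's theorem, every $\xb\in\M$ admits constants $\beta,L>0$ with the following property. The set $\M\cap\overline{B_{1/\beta}(\xb)}$ is compact, and for all $x,z$ in it and all $\eta\in\T_x\M$ with $\|\eta\|\le1/\beta$, the point $R_x(\eta)$ is defined and
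\begin{equation}\label{eq_taylor}
\begin{gathered}
 \|\Phi(z)-\Phi(x)-J(x)(z-x)\|\le L\|z-x\|^2,\\
 \|(I-\Pi(x))(z-x)\|\le\beta\|z-x\|^2,\qquad \|R_x(\eta)-x-\eta\|\le\beta\|\eta\|^2.
\end{gathered}
\end{equation}
The analysis in \cite{BV} rests on the same three estimates. The constants are unrelated to $\kappa$, and they can be chosen uniformly for $\xb$ in a compact set. We need one further quantity.

\begin{definition}
For $x\in\M$, let $\omega(x)\in[0,\infty]$ be the infimum of all $\omega>0$ such that, for all $y,z\in\M\cap B_{1/\omega}(x)$,
\begin{equation}\label{eq_omega}
\begin{gathered}
 \|J^\dagger(y)-J^\dagger(z)\|\le\omega\,\kappa(x)\|y-z\|,\\
 \|P(y)-P(z)\|\le\omega\|y-z\|,\qquad \|Q(y)-Q(z)\|\le\omega\|y-z\|.
\end{gathered}
\end{equation}
\end{definition}

Every positive finite $\omega\ge\omega(x)$ has this property. Like $\kappa(x)$, the number $\omega(x)$ does not depend on the data $\widetilde y$.

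\section{Main result: Convergence of the RGN method at typical parameters}
We state the theorem around a reference point $\xb$. One may take for $\xb$ a local minimizer, as in \cite{BV}. One may also take the true parameters behind noisy data, in which case $\|F(\xb)\|$ is the size of the noise.

\begin{theorem}\label{thm_main}
Let $\xb\in\M$ with $\kappa:=\kappa(\xb)>0$, let $\beta,L$ be as in \eqref{eq_taylor}, and let $\max\{\omega(\xb),\beta\}\le\omega<\infty$. Put
\[
 \lambda:=\max\{1,\,2L\kappa/\omega\}^{1/3},\qquad \Gamma:=\omega\lambda^2=\max\{\omega,\,(4L^2\omega\kappa^2)^{1/3}\},
\]
and assume that $\omega\kappa\|F(\xb)\|\le\frac1{40}$. Then $f$ has a local minimizer $\xs$ with $\|\xs-\xb\|\le3\kappa\|F(\xb)\|$ and $\|F(\xs)\|\le\|F(\xb)\|$, equal to $\xb$ if $\xb$ is critical, for which the following holds. From every $x_0\in\M$ with
\[
 \epsilon_0:=\|x_0-\xs\|\le\frac1{60\,\Gamma},
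\]
the RGN method is well defined and converges to a local minimizer $x_\infty$ with $\Phi(x_\infty)=\Phi(\xs)$. Moreover:
\begin{enumerate}
\item (Linear convergence): For all $k$ we have $\|x_k-x_\infty\|\le6\lambda\epsilon_k$, where
\[
 \epsilon_{k+1}:=7\omega\kappa\|F(\xs)\|\,\epsilon_k+10\,\Gamma\epsilon_k^2\le\tfrac12\epsilon_k .
\]
\item (Quadratic convergence): If $F(\xs)=0$, then $\|x_k-x_\infty\|\le6\lambda\,(10\,\Gamma\epsilon_0)^{2^k-1}\epsilon_0$.
\item (Injective derivative): If $\dd_{\xb}\Phi$ is injective, then $x_\infty=\xs$ and, for all large $k$,
\[
 \|x_{k+1}-\xs\|\le\omega\kappa\|F(\xs)\|\,\|x_k-\xs\|+(2L\kappa+3\omega)\|x_k-\xs\|^2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Up to the values of the constants, this contains \cite[Theorem 1]{BV}. Suppose that $\dd_{\xb}\Phi$ is injective and that $J$ is $C$-Lipschitz on $\M\cap B_{1/\beta}(\xb)$. Take $\omega=\max\{\beta,4C\kappa,2L\kappa\}$. On $\M\cap B_{1/\omega}(\xb)$, Weyl's inequality gives $Q=0$ and $\|J^\dagger\|\le\frac43\kappa$. Matrices $A,B$ of equal rank satisfy \cite[Chapter III]{SS}
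\[
 \|A^\dagger-B^\dagger\|\le\tfrac{1+\sqrt5}{2}\|A^\dagger\|\|B^\dagger\|\|A-B\|,\qquad \|AA^\dagger-BB^\dagger\|\le\|A^\dagger\|\|A-B\|.
\]
Hence \eqref{eq_omega} holds, $\lambda=1$, and $\Gamma=\omega=\mathcal O(\kappa)$.
\end{remark}

\begin{remark}
Hypotheses on the variation of $J^\dagger$ go back to \cite{BI,DH}, and the asymptotic linear rate has a classical description by the curvature of $\Phi(\M)$ \cite{RW}. In \cite[Section 4]{BV}, a difference quotient of $J^\dagger$ serves as a heuristic estimate of the rate. So the factor $\omega\kappa\|F(\xs)\|$ is to be expected. What is new, to our knowledge, is the radius $1/(60\,\Gamma)$ and the bound on $\omega$ in Theorem~\ref{thm_typical}.
\end{remark}

On a ball of this radius the error $\|x_k-\xs\|$ need not decrease: it can grow by a factor of order $\lambda$ in one step (Section~\ref{sec_radius}). We therefore accompany $x_k$ by a second sequence $z_k$, such that $x_k$ is close to $z_k$ in parameter space and $\Phi(z_k)$ is close to $\Phi(\xs)$ in data space. It is this pair of distances that contracts.

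We first normalize. Rescale $\R^M$ by the factor $\omega$ and $\R^N$ by the factor $2\omega\kappa$, transporting $\Phi$ and $R$ accordingly. The iteration and the statement of Theorem~\ref{thm_main} are invariant under such rescalings, so we may assume $\omega=1$ and $\kappa=\frac12$. Then $\|F(\xb)\|\le\frac1{20}$, and on $\mathcal B:=\M\cap B_1(\xb)$,
\begin{equation}\label{eq_normal}
\begin{gathered}
 \|J^\dagger\|\le1,\qquad J^\dagger\text{ is $\tfrac12$-Lipschitz},\qquad P,Q\text{ are $1$-Lipschitz},\\
 \text{\eqref{eq_taylor} holds with $\beta=1$ and $L\le\lambda^3$.}
\end{gathered}
\end{equation}
As $\|P(x)-P(\xb)\|<1$ on $\mathcal B$, the rank of $J$ is constant there, so $J^\dagger$, $P$ and $Q$ are smooth. Let $\U$ be the connected component of $\xb$ in $\{z\in\M:\|z-\xb\|<\frac12,\ \|F(z)\|<\frac14\}$. The next lemma uses the continuous-time version of the method.

\begin{lemma}\label{lem_flow}
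In this normalization, $f$ attains its minimum over $\U$ at a point $\xs$ with $\|\xs-\xb\|\le\frac43\|g(\xb)\|$, and
\begin{equation}\label{eq_eb}
 \|F(z)-F(\xs)\|\le\tfrac43\|g(z)\|\quad\text{for all }z\in\U.
\end{equation}
If $\dd_{\xb}\Phi$ is injective, then $\xs$ is the only critical point in $\U$.
\end{lemma}

\begin{proof}
For $z\in\U$, solve $\dot p=-J^\dagger(p)F(p)$ with $p(0)=z$. While $p\in\mathcal B$, we have $\|\dot p\|\le\|g\|$ and $\dot F=-g$, so $\|F\|$ does not increase. Furthermore $\dot g=\dot PF-g$, where $\|\dot PF\|\le\|\dot p\|\|F\|\le\frac14\|g\|$. Thus $\|g(p(t))\|\le e^{-3t/4}\|g(z)\|$, and the trajectory has length at most $\frac43\|g(z)\|<\frac13$. It stays in a compact subset of $\mathcal B$, exists for all $t\ge0$, and converges to a critical point $\pi(z)$ with
\[
 \|F(\pi(z))\|\le\|F(z)\|,\qquad \|F(z)-F(\pi(z))\|\le\tfrac43\|g(z)\|.
\]
The convergence is uniform in $z$, so $\pi$ is continuous.

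Let $a\in\mathcal B$ be critical with $\|F(a)\|<\frac14$. We claim that $F(b)=F(a)$ for all critical points $b$ near $a$. By the constant rank theorem, $F$ maps a neighborhood of $a$ submersively onto a submanifold $\mathcal Y\subset\R^N$, and $P(b)$ is the projector onto $\T_{F(b)}\mathcal Y$. Choose a local section $\psi$ of this submersion with $\psi(F(a))=a$ whose derivative at $F(a)$ is $J^\dagger(a)$. Put $\Delta:=F(b)-F(a)$. As $b\to a$,
\[
 \|P(b)-P(a)\|=\|P(\psi(F(b)))-P(a)\|\le(1+o(1))\|\Delta\|,\qquad \|P(b)\Delta\|\ge(1-o(1))\|\Delta\|.
\]
If $b$ is critical, then $P(b)\Delta=(P(a)-P(b))F(a)$, whose norm is at most $(\frac14+o(1))\|\Delta\|$. This forces $\Delta=0$ for $b$ near $a$, as claimed.

Consequently $F\circ\pi$ is locally constant, and hence constant, on $\U$. The trajectory from $\xb$ stays in $\U$, so $\xs:=\pi(\xb)$ has the stated properties. If $\dd_{\xb}\Phi$ is injective, then $F$ is locally injective on $\mathcal B$, and $\pi$ itself is constant. Since $\pi$ fixes the critical points in $\U$, the last assertion follows.
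\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We work in the normalization \eqref{eq_normal} and take $\xs$ from Lemma~\ref{lem_flow}. It satisfies $\|\xs-\xb\|\le\frac43\|F(\xb)\|\le\frac1{15}$, which gives the asserted distance bound because $\frac43\le3\kappa$, and it equals $\xb$ if $g(\xb)=0$. Put $\mu:=\|F(\xs)\|\le\frac1{20}$ and $t_k:=\lambda^2\epsilon_k$. Then $t_0\le\frac1{60}$ and, inductively,
\[
 t_{k+1}=\tfrac72\mu t_k+10t_k^2\le\bigl(\tfrac7{40}+\tfrac16\bigr)t_k\le\tfrac12t_k.
\]
We show by induction that $x_k$ is defined and that there are $z_k\in\U$ with
\begin{equation}\label{eq_ind}
 \|x_k-z_k\|\le\frac{t_k}{\lambda^2},\qquad \|g(z_k)\|\le\frac{t_k}{\lambda},\qquad \|z_k-z_{k-1}\|\le2.1\,\frac{t_{k-1}}{\lambda}\ \text{ if }k\ge1.
\end{equation}
For $k=0$ take $z_0:=\xs$. Assume \eqref{eq_ind} up to $k$, write $x,z,t,\eta$ for $x_k,z_k,t_k,\eta_k$, and put $\tau:=t/\lambda$. By \eqref{eq_ind} and \eqref{eq_eb},
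\begin{equation}\label{eq_pos}
 \|z-\xb\|\le\tfrac1{15}+4.2\,t_0<0.14,\qquad \|F(z)\|\le\mu+2t\le\tfrac1{12}.
\end{equation}
In particular $x\in\mathcal B$.

First we decompose the step. Define
\[
 v:=x-z,\qquad h:=F(z)-F(x)+J(x)v,\qquad w:=P(x)\bigl(h-F(z)\bigr).
\]
Then $\|v\|\le\tau$ and $\|h\|\le\lambda^3\|v\|^2\le t\tau$. Therefore
\[
 \|w\|\le\|h\|+\|g(z)\|+\|P(x)-P(z)\|\|F(z)\|\le\bigl(t+1+\tfrac1{12}\bigr)\tau\le1.1\,\tau.
\]
From $F(x)=F(z)+J(x)v-h$ and $J^\dagger=J^\dagger P$ we get $\eta=-J^\dagger(x)J(x)v+J^\dagger(x)w$. Hence $\|\eta\|\le2.1\,\tau<1$, so $x_{k+1}$ is defined, and
\begin{equation}\label{eq_step}
 x+\eta=z+X(x)+(I-\Pi(x))v,\qquad\text{where } X(p):=J^\dagger(p)w+Q(p)v.
\end{equation}

Next we construct $z_{k+1}$. With $v$ and $w$ held fixed, $X$ is a smooth tangent vector field on $\mathcal B$. By \eqref{eq_normal}, its norm and its Lipschitz constant are at most $2.1\,\tau$. Let $z(\theta)$ be its integral curve with $z(0)=z$. Since $JQ=0$,
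\begin{equation}\label{eq_dF}
 \tfrac{\dd}{\dd\theta}F(z(\theta))=P(z(\theta))\,w.
\end{equation}
Up to time $1$, the curve moves by at most $2.1\,\tau$ and $F$ changes by at most $1.1\,\tau$. By \eqref{eq_pos}, the curve exists on $[0,1]$ and stays in $\U$. Put $z_{k+1}:=z(1)$. The third inequality in \eqref{eq_ind} then holds for $k+1$, and $\|z(\theta)-x\|\le(1+2.1\,\theta)\tau$ gives
\begin{equation}\label{eq_curve}
 \|z_{k+1}-x\|\le3.1\,\tau,\qquad \int_0^1\|z(\theta)-x\|\,\dd\theta\le2.05\,\tau.
\end{equation}

For the first inequality in \eqref{eq_ind}, we combine \eqref{eq_taylor}, \eqref{eq_step} and \eqref{eq_curve}:
\begin{align*}
 \|x_{k+1}-z_{k+1}\|&\le\|\eta\|^2+\|v\|^2+\int_0^1\|X(x)-X(z(\theta))\|\,\dd\theta\\
 &\le(2.1^2+1+2.1\cdot2.05)\,\tau^2\le\frac{10t^2}{\lambda^2}\le\frac{t_{k+1}}{\lambda^2}.
\end{align*}
For the second one, we integrate \eqref{eq_dF} and use $w=P(x)w$:
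\[
 F(z_{k+1})=(I-P(x))F(z)+P(x)h+\int_0^1\bigl(P(z(\theta))-P(x)\bigr)w\,\dd\theta.
\]
Now apply $P(z_{k+1})$. Since $P(z_{k+1})(I-P(x))=(P(z_{k+1})-P(x))(I-P(x))$, the bounds \eqref{eq_pos} and \eqref{eq_curve} yield
\[
 \|g(z_{k+1})\|\le3.1\,\tau(\mu+2t)+t\tau+1.1\cdot2.05\,\tau^2\le\frac{3.1\,\mu t+9.5\,t^2}{\lambda}\le\frac{t_{k+1}}{\lambda}.
\]
This completes the induction.

By \eqref{eq_ind}, the sequences $z_k$ and $x_k$ have a common limit $x_\infty$, which lies in $\U$ by \eqref{eq_pos} and satisfies $g(x_\infty)=0$. By \eqref{eq_eb} we have $F(x_\infty)=F(\xs)$, so $x_\infty$ also minimizes $f$ on $\U$. Moreover,
\[
 \|x_k-x_\infty\|\le\frac{t_k}{\lambda^2}+\frac{2.1}{\lambda}\sum_{j\ge k}t_j\le\frac{6t_k}{\lambda}=6\lambda\epsilon_k .
\]
This is the first assertion. The second follows by solving the recursion for $\epsilon_k$ with $F(\xs)=0$.

Finally, let $\dd_{\xb}\Phi$ be injective. Then $Q=0$ on $\mathcal B$, and $x_\infty=\xs$ by Lemma~\ref{lem_flow}. The identity \eqref{eq_step} remains valid if $v,h,w$ are formed with $z=\xs$. As $J^\dagger(\xs)F(\xs)=0$, it reads
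\[
 x+\eta-\xs=\bigl(J^\dagger(\xs)-J^\dagger(x)\bigr)F(\xs)+J^\dagger(x)h+(I-\Pi(x))v.
\]
The right-hand side has norm at most $\frac12\mu\|v\|+(L+1)\|v\|^2$. In particular $\|\eta\|^2\le2\|v\|^2$ for large $k$, and then $\|x_{k+1}-\xs\|\le\frac12\mu\|v\|+(L+3)\|v\|^2$. This is the third assertion.
\end{proof}

How much Theorem~\ref{thm_main} gains depends on the size of $\omega$. At most points, it is bounded independently of the conditioning of the model.

\begin{theorem}\label{thm_typical}\leavevmode
\begin{enumerate}
\item (Polynomial models): Let $\Phi:\R^m\to\R^N$ be any polynomial map of degree at most $D$, where $D\ge1$. Let $x\in\R^m$ have independent coordinates whose densities are bounded by $\phi$. Then, for all $0<\delta<1$, with probability at least $1-\delta$,
\[
 \omega(x)\le 2^{10}\,m^5D^3\phi/\delta .
\]
\item (Analytic models): Let $\M$ be real analytic, $\mathcal K\subset\M$ compact, and $\mathcal V$ a finite-dimensional space of real analytic functions on $\M$. There is a constant $C$, depending only on $\M$, $\mathcal K$ and $\mathcal V$, such that for all $N$, all $\Phi\in\mathcal V^N$, all $t>0$ and all balls $B\subset\R^M$ of radius $\sigma$,
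\[
 \omega(x)\le t\quad\text{for all $x\in\mathcal K\cap B$ outside a set of volume at most } C\sigma^{m-1}/t.
\]
\end{enumerate}
\end{theorem}

The proof rests on the next lemma. For polynomials at a Gaussian point, the slow growth of derivatives behind it is due to Kelley and Meka \cite[Lemma 1.6]{KM}, who iterate a vector-valued form of an inequality of Kane \cite{Kane}. We follow their scheme, but argue line by line and allow analytic functions. Using Noetherianity to obtain uniform inequalities for analytic families is also a known device \cite{FY}.

\begin{lemma}\label{lem_slow}
Let $\mathcal W$ be a finite-dimensional space of real analytic functions on a neighborhood of $0\in\R^m$. There are a cube $\Omega=[-\ell,\ell]^m$ and constants $A,K_0$ with the following property. For every array $p$ of any size with entries in $\mathcal W$ and every $K>K_0$, there are Borel sets $E_1,\dots,E_m\subset\Omega$ such that $E_i$ meets every line parallel to the $i$th axis in measure at most $A/K$, and
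\begin{equation}\label{eq_slow}
 \|\nabla p(v)\|_F\le Ke^{K\|v-u\|}\|p(u)\|_F\quad\text{for all }u\in\Omega\setminus(E_1\cup\dots\cup E_m),\ v\in\Omega .
\end{equation}
For the polynomials of degree at most $n$, one can take $\Omega=\R^m$, $K_0=0$ and $A=4\sqrt m\,n^3$.
\end{lemma}

\begin{proof}
Let $p_j$ be the array of all ordered partial derivatives of $p$ of order $j$, and let $\mathbf b$ be the vector formed by a basis of $\mathcal W$. The ring of convergent power series is Noetherian, so the modules generated by the derivatives of $\mathbf b$ of order less than $j$ stabilize as $j$ grows. Thus, for some $\nu\ge1$, the derivatives of $\mathbf b$ of order $\nu$ are linear combinations of lower ones with scalar analytic coefficients. Every element of $\mathcal W$ satisfies the same identities. Hence, near $0$,
\begin{equation}\label{eq_close}
 \|p_\nu\|_F\le C_0\sum_{j<\nu}\|p_j\|_F,
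\end{equation}
where $C_0$ and the neighborhood are independent of $p$. For polynomials, $\nu=n+1$ and $C_0=0$. Let $\mathcal W'$ be the span of the derivatives of order less than $\nu$ of the elements of $\mathcal W$.

We claim that, for a small cube $\Omega$ and some $A_1$, all $a\in\mathcal W'$ and $K>0$ satisfy
\begin{equation}\label{eq_line}
 \operatorname{meas}\{u\in\Omega\cap\Lambda:\ |\partial_ia(u)|>K|a(u)|\}\le A_1/K
\end{equation}
on every line $\Lambda$ parallel to the $i$th axis, for all $i$. Regard $a|_\Lambda$ as a function of $\zeta=u_i$; we may assume that it is not identically zero. A polynomial with complex roots $\zeta_l$ satisfies $|a'/a|\le\sum_l|\zeta-\zeta_l|^{-1}$. This exceeds $K$ only within distance $n/K$ of a root, so $A_1=2n^2$ works with $\Omega=\R^m$.

In the analytic case, apply the chain condition to the derivatives $\partial_i^j$ of a basis of $\mathcal W'$. It shows that all $a\in\mathcal W'$ solve one monic linear differential equation in $u_i$, with coefficients analytic in $u$. Choose $\ell$ such that \eqref{eq_close} holds on $\Omega$ and such that $\mathcal W'$ and these coefficients extend holomorphically beyond the closed polydisc of radius $3\ell$. Consider the solutions whose initial data at $\zeta=0$ have norm one, with the other variables ranging over $[-\ell,\ell]$. By continuous dependence, they form a compact family of nonzero holomorphic functions on $|\zeta|<3\ell$, and $a|_\Lambda$ is a multiple of one of them. Given a member of the family, choose a circle about $0$ of radius in $(2\ell,3\ell)$ on which it has no zero. For all nearby members $a$ and $|\zeta|\le\ell$, the residue theorem gives
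\[
 \frac{a'(\zeta)}{a(\zeta)}=\sum_l\frac1{\zeta-\zeta_l}+\frac1{2\pi\mathrm i}\oint\frac{a'(\xi)}{a(\xi)}\,\frac{\dd\xi}{\xi-\zeta},
\]
where the number of enclosed zeros $\zeta_l$ and the last term are uniformly bounded. By compactness, one constant $C_1$ bounds both for the whole family. The measure in \eqref{eq_line} is then at most $4C_1^2/K$ if $K\ge2C_1$, and at most $2\ell\le4\ell C_1/K$ otherwise. This proves the claim.

For an array $a$ with entries in $\mathcal W'$, \eqref{eq_line} holds with the norm $\|\cdot\|_F$ and the constant $2A_1$. Indeed, let $\xi$ be a standard Gaussian array, $Y:=\langle\xi,\partial_ia(u)\rangle$ and $Z:=K\langle\xi,a(u)\rangle$. If $\|\partial_ia(u)\|_F>K\|a(u)\|_F$, then the centered jointly Gaussian variables $Y+Z$ and $Y-Z$ have positive covariance. Hence $|Y|>|Z|$ with probability at least $\frac12$. It remains to apply \eqref{eq_line} to $\langle\xi,a\rangle\in\mathcal W'$ and to use Fubini's theorem.

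Now put
\[
 E_i:=\bigcup_{j=0}^{\nu-2}\Bigl\{u\in\Omega:\ \|\partial_ip_j(u)\|_F>\tfrac K{\sqrt m}\|p_j(u)\|_F\Bigr\},\qquad A:=2(\nu-1)\sqrt m\,A_1 .
\]
These sets satisfy the required bound on lines. Let $W:=\max_{j<\nu}K^{-j}\|p_j\|_F$. If $u$ lies in no $E_i$, then $\|p_{j+1}(u)\|_F\le K\|p_j(u)\|_F$ for $j\le\nu-2$, so $W(u)=\|p(u)\|_F$. Take $K_0:=\max\{1,\nu C_0\}$, or $K_0:=0$ for polynomials. By \eqref{eq_close}, we have $K^{-j}\|p_{j+1}\|_F\le KW$ on $\Omega$ for all $j<\nu$. Gronwall's inequality on the segment from $u$ to $v$ gives $W(v)\le e^{K\|v-u\|}W(u)$, and $\|p_1\|_F\le KW$ yields \eqref{eq_slow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_typical}]
In the first case let $\varphi$ be the identity of $\R^m$. In the second case fix a point of $\mathcal K$, and let $\varphi$ parametrize $\M$ near this point as a graph over its tangent space, so that $\varphi$ is analytic and $\varphi^{-1}$ is $1$-Lipschitz. We view all matrices as functions of $u=\varphi^{-1}(x)$.

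The rows of $J$ are Riemannian gradients of the components of $\Phi$. So the entries of $J$ and $\Pi$ lie in a finite-dimensional space of analytic functions that depends neither on $\Phi$ nor on $N$. In the second case, let $\mathcal W$ be spanned by the products of at most $2m+1$ such functions, including the constant $1$. In the first case $\Pi=I$, and we let $\mathcal W$ consist of the polynomials of degree at most $n:=2mD$. Take $\Omega,A,K_0$ from Lemma~\ref{lem_slow}.

Let $\rho\le m$ be the largest rank of $J$ on $\Omega$, let $e_j$ be the sum of the principal $j\times j$ minors of $J^TJ$, with $e_0=1$, and put $q:=e_\rho$. The zero set of $q$ in $\Omega$ has measure zero. Outside it $J$ has rank $\rho$, and Decell's formula \cite{Decell} holds:
\[
 q\,J^\dagger=\sum_{j=0}^{\rho-1}(-1)^je_{\rho-1-j}\,(J^TJ)^jJ^T .
\]
It follows from the singular value decomposition, because each nonzero eigenvalue $s$ of $J^TJ$ satisfies $\sum_{j=0}^\rho(-1)^je_{\rho-j}s^j=0$. Thus $q\in\mathcal W$, and where $q\neq0$ each $H\in\{J^\dagger,P,Q\}$ equals $p/q$ for a matrix $p$ with entries in $\mathcal W$.

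Let $K>K_0$ and $t:=8\sqrt m\,K$. Apply Lemma~\ref{lem_slow} to $q$ and to the three numerators $p$. Let $E$ be the union of the resulting $4m$ sets and the zero set of $q$. For $u\in\Omega\setminus E$ and $v\in\Omega$ with $\|v-u\|\le1/(3K)$, integrating \eqref{eq_slow} and using $e^{1/3}<1.4$ gives $|q(v)|\ge0.6\,|q(u)|$ and $\|p(v)\|_F\le1.4\,\|p(u)\|_F$. By the quotient rule,
\[
 \|\nabla H(v)\|_F\le\Bigl(\frac{1.4}{0.6}+\frac{1.4^2}{0.6^2}\Bigr)K\|H(u)\|_F\le8K\|H(u)\|_F\le t\,\|H(u)\|,
\]
since $H(u)$ has rank at most $m$. The points $v$ form a convex set, $1/t\le1/(3K)$, and $\varphi^{-1}$ is $1$-Lipschitz. We conclude that
\begin{equation}\label{eq_good}
 \omega(\varphi(u))\le t\quad\text{if }u\in\Omega\setminus E\text{ and }\M\cap B_{1/t}(\varphi(u))\subset\varphi(\Omega).
\end{equation}

In the first case the inclusion is automatic. By Fubini's theorem, $E$ has probability at most $4m\phi A/K=128\,m^2n^3\phi/t=2^{10}m^5D^3\phi/t$, which proves the first assertion.

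In the second case, cover $\mathcal K$ by finitely many sets $\varphi(\frac12\Omega)$. There is a $t_0$, independent of $\Phi$, such that for $t\ge t_0$ and each of these charts we have $K>K_0$, and the inclusion in \eqref{eq_good} holds for all $u\in\frac12\Omega$. The set $\varphi^{-1}(B)$ lies in an axis-parallel cube of side $2\sigma$, so it meets $E$ in measure at most $4m(2\sigma)^{m-1}A/K$. The volume density of $\varphi$ is bounded on $\Omega$, and summing over the charts proves the assertion for $t\ge t_0$. For $t<t_0$ it holds after enlarging $C$, since $\Omega\cap\varphi^{-1}(B)$ has measure at most $2\ell(2\sigma)^{m-1}$.
\end{proof}

Together, the two theorems give the last column of the table in the introduction.

\begin{corollary}\label{cor}
Let $\M$, $\mathcal K$, $\mathcal V$ be as in Theorem~\ref{thm_typical}, with $\M$ connected. Fix a retraction, a basis of $\mathcal V$, and $\delta>0$. There is a constant $c$ such that the following holds for every $N$ and every nonconstant $\Phi\in\mathcal V^N$ whose coefficient array has Euclidean norm at most $1$. For all $\xb\in\mathcal K$ outside a set of volume at most $\delta$, and all data with $c\,\kappa(\xb)\|\Phi(\xb)-\widetilde y\|\le1$, the conclusions of Theorem~\ref{thm_main} hold with
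\[
 \omega\le c\qquad\text{and}\qquad\Gamma\le c\,\kappa(\xb)^{2/3}.
\]
\end{corollary}

\begin{proof}
The constants $\beta$, $L$ and a bound on $\|J\|$ can be chosen uniformly in $\xb\in\mathcal K$, $N$ and $\Phi$. Outside the null set where $J=0$, the condition number $\kappa\ge1/\|J\|$ is therefore bounded below. Apply Theorem~\ref{thm_typical} with a ball containing $\mathcal K$ and $t=C\sigma^{m-1}/\delta$, and then Theorem~\ref{thm_main} with $\omega=\max\{t,\beta\}$.
\end{proof}

\begin{remark}
An exceptional set is unavoidable. For $\Phi(x)=x^2$ and zero residual, the starting point $0$ fails and has distance $1/(2\kappa)$ from $\xs\ne0$. For $\Phi(x)=(sx,x^2)$ and $\xs=0$, the linear rate is $2\kappa^2\|F(\xs)\|$. The first map has $\omega(x)\ge1/|x|$, so the decay $1/t$ in Theorem~\ref{thm_typical} is also optimal.
\end{remark}

\section{Examples}\label{sec_examples}
The gap between $\omega$ and $\kappa$ can be exponential. For the power sums $\Phi(x)=(\frac1j\sum_ix_i^j)_{j=1}^m$ with $m\ge2$, the Jacobian is a Vandermonde matrix. Applying $J^T$ to the coefficients of the Chebyshev polynomial of degree $m-1$ shows that $\kappa\ge2^{m-2}/\sqrt m$ almost everywhere on $[-1,1]^m$. By contrast, Theorem~\ref{thm_typical} gives $\omega\le2^9m^8/\delta$ on all but a fraction $\delta$ of this cube.

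The next two examples show that the exponents in Corollary~\ref{cor} are attained at \emph{every} point of a fixed square. Hence no choice of a small exceptional set can improve them. In both, $\M=\R^2$, $R_x(\eta)=x+\eta$, points are written as $x=(\xi_1,\xi_2)$, and $0<s\le\frac12$ is a parameter. The coefficients are bounded independently of $s$.

\subsection{Example 1: The radius $\kappa^{-2/3}$ is optimal}\label{sec_radius}
Let $\Phi(x)=(u,\ s\xi_2+u^2)$ with $u=\xi_1+\xi_2^2$. Let $\xs\in[-1,1]^2$ be arbitrary and $\widetilde y=\Phi(\xs)$. We have $\det J=s$, and the adjugate of $J$ is a polynomial matrix with bounded coefficients and one entry equal to $1$. Thus $\kappa(\xs)$ is of order $1/s$, while $\omega(\xs)$, $\beta$ and $L$ are bounded independently of $s$ and $\xs$.

Use the coordinates $a:=s^{-2/3}(u-u_\star)$ and $b:=s^{-1/3}(\xi_2-\xi_{2,\star})$. The step $\eta=(\eta',\eta'')$ solves
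\[
 \eta'+2\xi_2\eta''=-(u-u_\star),\qquad s\eta''-2u(u-u_\star)=-s(\xi_2-\xi_{2,\star})-(u^2-u_\star^2).
\]
So the next iterate has $s(\xi_2^+-\xi_{2,\star})=(u-u_\star)^2$ and $u^+-u_\star=(\eta'')^2$. That is, the iteration is exactly
\[
 (a,b)\mapsto\bigl((a^2-b)^2,\ a^2\bigr).
\]
If $a\ge2$ and $0\le b\le a$, then $a^+\ge a^2(a-1)^2\ge a^2=b^+$. This region is therefore invariant, and $a$ tends to infinity in it. Hence the method diverges from $x_0=\xs+(2s^{2/3},0)$, whose distance from $\xs$ is of order $\kappa^{-2/3}$.

The first step from $\xs+(\epsilon,0)$ lands at distance at least $\epsilon^2/s$ from $\xs$. Taking $\epsilon$ of order $s^{2/3}$ shows that the factor $\lambda$ in Theorem~\ref{thm_main}, here of order $\kappa^{1/3}$, is needed. It also shows that a theorem which guarantees a decreasing error, as those in \cite{BV,FGO} do, cannot certify a radius larger than $s$ at any of these points.

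\subsection{Example 2: The rate $\kappa\|F(\xs)\|$ is optimal}
Let $\Phi(x)=(\xi_1,s\xi_2,s\xi_2^2)$, let $\xs=(\xi_1,\xi_2)\in[-\frac12,\frac12]^2$, and put $\theta:=(1+4\xi_2^2)^{1/2}$, so that $\kappa=1/(s\theta)$. For $\mu>0$, choose $\widetilde y$ with $F(\xs)=\frac\mu\theta(0,-2\xi_2,1)$. The image of $\Phi$ bounds a convex set and $\widetilde y$ lies on its outer normal at $\Phi(\xs)$, so $\xs$ is the global minimizer. The iteration updates the second coordinate independently of the first, with derivative
\[
 -\frac{\langle F(\xs),\partial_2^2\Phi(\xs)\rangle}{\|\partial_2\Phi(\xs)\|^2}=-\frac{2}{\theta^2}\,\kappa\|F(\xs)\|
\]
at $\xs$. As $\theta^2\le2$, the linear rate is at least $\kappa\|F(\xs)\|$, and $\xs$ is unstable once $\|F(\xs)\|>1/\kappa$.

\subsection{Example 3: Tensor rank decomposition}
Let $\mathcal S\subset\R^N$ be the manifold of rank-$1$ tensors of a given format, $\M=\mathcal S^r$, and $\Phi(a_1,\dots,a_r)=a_1+\dots+a_r$. Assume that $\dd\Phi$ is injective almost everywhere. This holds in the experiments of \cite[Section 4]{BV}, where two summands approach each other and the predicted rate was found to be pessimistic for random perturbations. Accordingly, fix a point $p\in\M$ whose first two summands coincide, and consider $\M\cap B_\sigma(p)$ as $\sigma\to0$.

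For a point $(a_1,\dots,a_r)$ of this set, let $\gamma:[0,\ell]\to\mathcal S$ join $a_1$ to $a_2$ along a unit-speed segment in a fixed chart, so that $\ell=\mathcal O(\sigma)$. Since $\mathcal S$ is a cone, the vector
\[
 \bigl(-\gamma(0)-\tfrac\ell2\gamma'(0),\ \gamma(\ell)-\tfrac\ell2\gamma'(\ell),\ 0,\dots,0\bigr)
\]
is tangent to $\M$, and its norm is bounded below. Its image under $\dd\Phi$ is the error of the trapezoidal rule for $\int_0^\ell\gamma'$, which is $\mathcal O(\sigma^3)$. Hence $\kappa\ge c_1\sigma^{-3}$ almost everywhere in $\M\cap B_\sigma(p)$, for some $c_1>0$.

On the other hand, this set has volume of order $\sigma^m$. For fixed $\delta>0$, Theorem~\ref{thm_typical} thus gives $\omega=\mathcal O(1/\sigma)=\mathcal O(\kappa^{1/3})$ on all but a fraction $\delta$ of it. At these decompositions, Theorem~\ref{thm_main} yields the linear rate $\mathcal O(\kappa^{4/3}\|F(\xs)\|)$ and a radius of order at least $\kappa^{-7/9}$, in place of $\mathcal O(\kappa^2\|F(\xs)\|)$ and $\kappa^{-1}$. We do not claim that these two exponents are optimal for tensors.

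\end{document}
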